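# Online Learning to Rank with Features and Many Tastes: Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online ranking when attractiveness is linear in $d$ features, but every user has their own parameter vector, possibly chosen by an adversary. The best list of $K$ items must then be diverse, and efficient algorithms have guaranteed at most a $1-1/e$ fraction of its clicks. We show that features remove this barrier. In the cascade model, a polynomial-time algorithm earns a $1-O(\frac dK\log\frac{2K}{d})$ fraction, up to an additive term that is independent of the horizon and logarithmic in the number of items. When users also differ in their unknown browsing behaviour, a second algorithm loses only $d\,\mathrm{polylog}(K)$ positions and needs only the total number of clicks. An information-theoretic lower bound shows that losing order $d$ positions is unavoidable.

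## 1 Introduction

A ranker holds a catalogue of $L$ items and shows $K$ of them in each of $T$ rounds, aiming to collect as many clicks as possible. Li, Lattimore and Szepesvári (2019) make a large catalogue manageable by modelling the attractiveness of an item as a linear function of $d$ features. Their model has one parameter vector, shared by all users, and their benchmark is the list sorted by attractiveness. They note that this benchmark need not maximise clicks, and they mention models that reward diversity as an alternative.

We keep the linear features, give each user their own parameter, and compete with the list that maximises clicks. This raises two difficulties.

(a) There is no order to learn. The value of an item depends on which users the rest of the list has already satisfied. Even for a known population the problem contains maximum coverage, where beating $1-1/e$ is NP-hard (Feige, 1998).

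(b) Features no longer give a small model. The reward of a list depends on the moments of the taste distribution up to order $K$, and there are $\binom{K+d}{d}$ of these.

Both difficulties can be removed at the cost of about $d$ positions. Attractiveness is linear and non-negative, so a spanner of the unshown items is, in total, nearly as attractive as the best unshown item. This holds for every user at once. Once a list is padded with a few such spanners, its reward satisfies an approximate supergradient inequality, and ranking reduces to online linear optimisation.

**Contribution**

- For any sequence of cascade users, our algorithm PadRank earns a $1-O(\frac dK\log\frac{2K}d)$ fraction of the clicks of the best list, less $2K^3\log L$. With different tuning, it has regret at most $4K\sqrt{dT\log L}$, with no approximation factor, against the best list of length $K-O(d\log T)$.
- When users have hidden patience and satisfaction parameters, arbitrarily correlated with their tastes, the benchmark is discounted only by a factor $1-O(d\log^5(2K)/m)$ for users who read up to $m$ positions.
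- A relative loss of order $d/K$ is necessary over any horizon of the form $K\,\mathrm{poly}(d)$, even for a fixed population and with unlimited computation.

| | Users | Item structure | Fraction of the best list |
|---|---|---|---|
| Radlinski et al. (2008) | arbitrary, cascade | none | $1-1/e$ |
| Slivkins et al. (2013) | i.i.d., cascade | metric | $1-1/e$ |
| Asadpour et al. (2020) | known, varying patience | none | $1-1/e$ |
| Niazadeh et al. (2021) | arbitrary, varying patience | none | $1/2$ |
| Theorem 1 | arbitrary, cascade | linear | $1-O(\frac dK\log\frac{2K}d)$ |
| Theorem 2 | arbitrary, varying patience $m$ | linear | $1-\tilde O(d/m)$ |
| Theorem 3 | i.i.d., cascade | linear | at most $1-\Omega(d/K)$ |

*Table 1: Guarantees for ranking to users with different tastes.*

**Related work** Cascading bandits (Kveton et al., 2015), their linear version (Zong et al., 2016) and general click models (Zoghi et al., 2017; Lattimore et al., 2018; Li et al., 2019) assume a common attractiveness function.

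Learning for a heterogeneous population begins with Radlinski et al. (2008) and Streeter and Golovin (2008), who simulate the greedy algorithm online. Feature-based models of diversity (Yue and Guestrin, 2011; Gupta et al., 2018) also rely on greedy selection. Recent work on submodular bandits retains the $1-1/e$ benchmark (Nikolaou and Terzi, 2026). Greedy selection cannot give our result even when $d=2$, as Section 5 shows.

The closest offline result we know is the approximation scheme of Badanidiyuru et al. (2012) for set systems of bounded VC dimension. It concerns deterministic coverage and takes time exponential in $K$. The concavity of coverage under Poisson sampling was exploited by Dughmi et al. (2011). The idea that non-convexity is confined to about $d$ terms of a sum goes back to the Shapley–Folkman lemma (Starr, 1969). That lemma does not suffice here, because the reward is not a function of the sum of the features. Other borrowed tools are credited where they are used.

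## 2 Preliminaries

**Notation** Write $[n]=\{1,\dots,n\}$, $(z)_+=\max(z,0)$ and $\|x\|_V^2=x^\top Vx$. For a function $\alpha$ on items, a set $S$ and a vector $x$, let $\alpha(S)=\sum_{a\in S}\alpha(a)$ and $\alpha(x)=\sum_a x_a\alpha(a)$.

**Problem setup** The catalogue $\mathcal L$ has $L\ge K\ge2$ items. We identify items with their feature vectors in $\mathbb R^d$, although different items may share a vector. For the upper bounds we may assume that the features span $\mathbb R^d$. A ranking $A$ lists $K$ distinct items. The set of its first $m$ items is $A_{\le m}$, which is empty for $m\le0$.

A *user* is a triple $u=(\theta,\nu,m)$. The taste $\theta\in\mathbb R^d$ satisfies $\alpha(a):=\langle a,\theta\rangle\in[0,1]$ for all $a\in\mathcal L$. The user reads at most $m\in[K]$ positions and leaves after each click with probability $\nu\in[0,1]$. The probability of a click at position $k$ is
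$$v_u(A,k)=\mathbb 1\{k\le m\}\prod_{i<k}\big(1-\nu\alpha(A(i))\big)\cdot\alpha(A(k)).$$
Let $F_u(A)=\sum_k v_u(A,k)$.

In round $t$ the environment chooses a distribution $\rho_t$ over users, which is hidden and may depend on the past. The learner then draws $A_t$ and observes $C_t\in\{0,1\}^K$. Given the past and the learner's random choices, $C_{tk}$ has mean $\int v_u(A_t,k)\,d\rho_t(u)$. The coordinates of $C_t$ may be dependent. Let $Y_t=\sum_kC_{tk}$.

**Remark 1.** The cascade model has $\nu=1$ and $m=K$. Taking $\nu=0$ and $m$ random gives every position-based model with decreasing bias. Intermediate $\nu$ gives the dependent-click model with constant termination probability. A population may mix all of these.

For a fixed user, define
$$P(S)=\prod_{a\in S}(1-\nu\alpha(a)),\qquad f(S)=\frac{1-P(S)}{\nu},\qquad \bar\alpha=\max_a\alpha(a),$$
with $f(S)=\alpha(S)$ when $\nu=0$. We write $f_u$ when the user needs naming. Then $f$ is monotone and $F_u(A)=f(A_{\le m})$. The marginal value of $a$ at $W$ is
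$$\nabla_af(W)=f(W\cup\{a\})-f(W\setminus\{a\})=\alpha(a)P(W\setminus\{a\}).$$
Expanding $f(W)$ as a sum of click probabilities, in any order, gives
$$P(W)\alpha(W)\le\sum_{a\in W}\nabla_af(W)\le f(W).\tag{1}$$

**The learning objective** Let
$$\mathrm{ALG}=\mathbb E\sum_{t=1}^TY_t,\qquad \mathrm{OPT}_r=\max_A\ \mathbb E\sum_{t=1}^T\int f_u(A_{\le m-r})\,d\rho_t(u).$$
Thus $\mathrm{OPT}=\mathrm{OPT}_0$ is the reward of the best ranking, and $\mathrm{OPT}_r$ is the best reward when the first $r$ positions are wasted. The following lemma, proved in Appendix B, relates the two.

**Lemma 1.** For every ranking $A$ and integer $r\ge0$,
$$\mathrm{OPT}_r\ge\mathbb E\sum_t\int(1-r/m)_+F_u(A)\,d\rho_t(u).$$

**Spanners and experimental design** Every finite $U\subset\mathbb R^d$ contains a basis $D$ of its span in which each element of $U$ has coefficients in $[-2,2]$. Such a *barycentric spanner* can be found in polynomial time (Awerbuch and Kleinberg, 2008).

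A non-empty $U$ also has a *$G$-optimal design* (Kiefer and Wolfowitz, 1960). This is a distribution $\pi$ on $U$ such that $Q=\sum_b\pi(b)bb^\top$ has range $\operatorname{span}U$ and $a^\top Q^\dagger a\le d$ for all $a\in U$.

**Mirror descent** We use exponential weights followed by relative-entropy projection onto a polytope $\mathcal X$, started at the uniform point. For both polytopes below, the initial divergence of any $y\in\mathcal X$ is at most $K\log L$. If $\eta\|\hat g_t\|_\infty\le1$, the standard analysis (Lattimore and Szepesvári, 2020, Chap. 28) gives
$$\sum_t\langle\hat g_t,y-x_t\rangle\le\frac{K\log L}{\eta}+\eta\sum_t\sum_ix_{ti}\hat g_{ti}^2.\tag{2}$$

## 3 Algorithm

Fix $\epsilon\in(0,1]$ and let $j=\lceil4\log(3/\epsilon)\rceil$.

**Definition 1.** For a given user, $W$ *pads* $S$ with error $\xi$ if $S\subseteq W$ and
$$j\alpha(a)\le\alpha(W\setminus S)+\xi\qquad\text{for all }a\notin W.$$

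Enlarging $W$ preserves this property. To construct a padding, take a barycentric spanner of $\mathcal L\setminus S$, remove it, and repeat until $2j$ spanners have been taken or no items remain. Call their union $\mathrm{Pad}(S)$. It has at most $2jd$ items.

Since $\alpha\ge0$, any remaining item satisfies $\alpha(a)\le2\alpha(D)$ for each of these spanners $D$. Summing over them shows that $S\cup\mathrm{Pad}(S)$ pads $S$ with error zero for every user. Let $G=\mathrm{Pad}(\emptyset)$.

The first version of PadRank is for users with $m=K$. It keeps a fractional set of items, rounds it without losing attractiveness for any user, and pads the result. The order of the list does not affect the expected reward, so the last two positions can be used to measure marginal values.

> **Algorithm 1: PadRank for full patience**
>
> Let $n=K-2-(4j+1)d$, $\eta=\epsilon/(2Kd)$ and $\mathcal X=\{x\in[0,1]^{\mathcal L}:\sum_ax_a=n\}$. In round $t$:
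>
> 1. Find a vertex of $\{z\in\mathcal X:\sum_az_aa=\sum_ax_{ta}a\}$ and let $S$ be its support.
> 2. Extend $G\cup S\cup\mathrm{Pad}(S)$ to a set $W$ of $K-1$ items.
> 3. Draw $b$ from a $G$-optimal design on $\mathcal L\setminus W$, with matrix $Q$. Show $W$ in uniformly random order, followed by $b$.
> 4. Update $x_t$ by mirror descent with
> $$\hat g_{ta}=\begin{cases}(K-1)\,\mathbb 1\{A_t(K-1)=a\}\,C_{t,K-1}&a\in W,\\ a^\top Q^\dagger b\;C_{tK}&a\notin W.\end{cases}$$

The vertex has at most $d+1$ fractional coordinates. Hence $|S|\le n+d+1$ and Step 2 is possible. Moreover, $\alpha(x_t)\le\alpha(S)$ for every user.

When patience is unknown, all prefixes must be rounded and padded together. The fractional object is now a matrix in
$$\mathcal X=\Big\{X\in[0,1]^{[n]\times\mathcal L}:\ \sum_aX_{ka}=1\ \ \forall k,\quad \sum_kX_{ka}\le1\ \ \forall a\Big\},$$
as in Helmbold and Warmuth (2009). Let $x^i$ be the sum of its first $i$ rows. The next lemma, proved in Appendix B, supplies the rounding.

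**Lemma 2.** There is an integer $r_1=O(d\log^5(2K/\epsilon))$, with $r_1\ge d$, such that the following hold whenever $n=K-1-r_1\ge1$.

(i) For every ranking $A$ there is a ranking $\tilde A$ with $G\subseteq\tilde A_{\le r_1}$ such that, for every user and $i\in[n]$, the set $\tilde A_{\le i+r_1}$ pads $A_{\le i}$ with error $\epsilon\bar\alpha$.

(ii) A randomised polynomial-time procedure $\mathrm{Round}(X)$ returns sets $S_1,\dots,S_n$ and a ranking $\bar A$ with $G\subseteq\bar A_{\le r_1}$. For every user and $i\in[n]$, the set $\bar A_{\le i+r_1}$ pads $S_i$ with error $\epsilon\bar\alpha$, and
$$\mathbb E\big(\alpha(x^i)-\alpha(S_i)\big)_+\le2\epsilon\bar\alpha.$$

The second version may leave up to two positions blank in an exploration round. A blank acts as an item of attractiveness zero.

> **Algorithm 2: PadRank for unknown patience**
>
> Let $n=K-1-r_1$ and $\eta=\epsilon^2/(192K^5)$. In round $t$:
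>
> 1. Obtain $\bar A$ from $\mathrm{Round}(X_t)$. With probability $1-\epsilon$, show $\bar A$, set $\hat g_t=0$ and end the round.
> 2. Otherwise, let $D$ be a barycentric spanner of $\mathcal L\setminus\bar A_{\le K-1}$ and let $H=\bar A_{\le K-1}\cup D$. Write each item as $a=\sum_{b\in H}c_{ab}b$, using $a$ itself if $a\in\bar A_{\le K-1}$ and the spanner otherwise.
> 3. Draw $(k,b,\sigma)$ uniformly from $[n]\times H\times\{\pm1\}$. Delete the last item of $\bar A$, and replace $b$ by a blank if it is present. At position $k+r_1+1$, insert $b$ if $\sigma=1$ and a blank if $\sigma=-1$. Show the resulting list $A^\sigma_{kb}$.
> 4. Update $X_t$ with $\hat g_t(k,a)=2n|H|\sigma c_{ab}Y_t/\epsilon$ in row $k$ and zero in the other rows.

**Running time** Each round solves polynomially many linear and convex programs of size polynomial in $L$, $d$ and $1/\epsilon$. As is customary, we ignore numerical precision in the designs and projections.

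## 4 Regret Analysis

**Theorem 1.** Suppose all users have $m=K$, and let $r=(8j+1)d+2=O(d\log(2/\epsilon))$. For every $T$, Algorithm 1 satisfies
$$\mathrm{ALG}\ge(1-2\epsilon)\,\mathrm{OPT}_r-\frac{2K^2d\log L}{\epsilon}.$$
In particular, if $d\le K$ and $\epsilon=d/K$, then for a universal constant $C$,
$$\mathrm{ALG}\ge\Big(1-C\frac dK\log\frac{2K}d\Big)\mathrm{OPT}-2K^3\log L.$$

For cascade users, $\mathrm{OPT}_r\le T$. Taking $\epsilon=\min\{1,K\sqrt{d\log L/T}\}$ then gives
$$\mathrm{OPT}_r-\mathrm{ALG}\le4K\sqrt{dT\log L}\qquad\text{with } r=O(d\log(2T)).$$

**Theorem 2.** Let $r=2r_1+1=O(d\log^5(2K/\epsilon))$. For arbitrary users and every $T$, Algorithm 2 satisfies
$$\mathrm{ALG}\ge(1-27\epsilon)\,\mathrm{OPT}_r-\frac{192K^6\log L}{\epsilon^2}.$$
In particular, if $\epsilon=1/K$, then for a universal constant $C$ and every ranking $A$,
$$\mathrm{ALG}\ge\mathbb E\sum_t\int\Big(1-\frac{Cd\log^5(2K)}m\Big)_+F_u(A)\,d\rho_t(u)-192K^8\log L.$$

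In each theorem, the second claim follows from the first and Lemma 1. If $r\ge K$, then $\mathrm{OPT}_r=0$ and any list may be played, so we assume $r<K$.

Both proofs rest on the following supergradient inequality, proved in Appendix A. It holds separately for each user, so no assumption on the population is needed.

**Lemma 3.** Fix a user, $\xi\ge0$ and $x\in[0,1]^{\mathcal L}$. Suppose that $W$ pads $S$ and $W^*$ pads $S^*$, both with error $\xi$. Suppose also that $G\subseteq W\cap W^*$ and $\alpha(x)\le\alpha(S)+\xi$. Then
$$f(S^*)\le(1+\epsilon)f(W)+\langle\nabla f(W),\mathbb 1_{W^*}-x\rangle+4\xi.$$

*Proof of Theorem 1.* Let $A$ attain $\mathrm{OPT}_r$ and put $S^*=A_{\le K-r}$. Since $K-r=n-4jd$, we can extend $G\cup S^*\cup\mathrm{Pad}(S^*)$ to a set $W^*$ of size $n$. This set is the same in all rounds, and $\mathbb 1_{W^*}\in\mathcal X$.

Condition on the past. The first two moments of each $\hat g_{ta}$ are linear in $\rho_t$, so it suffices to compute them for one user. For $a\in W$,
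$$\mathbb E\hat g_{ta}=\nabla_af(W),\qquad\mathbb E\hat g_{ta}^2=(K-1)\nabla_af(W).$$
For $a\notin W$, we have $\mathbb E\hat g_{ta}=P(W)\,a^\top Q^\dagger Q\theta=\nabla_af(W)$ and
$$\mathbb E\hat g_{ta}^2\le a^\top Q^\dagger a\;P(W)\max_{b\notin W}\alpha(b)\le dP(W)\alpha(W)\le df(W).$$
The last two steps use the padding and (1). Summing over items and using (1) again,
$$\sum_ax_{ta}\mathbb E\hat g_{ta}^2\le(K+Kd)f(W)\le2Kd\,f(W).$$

Apply Lemma 3 with $\xi=0$ and $x=x_t$. Integrate over $\rho_t$, sum over rounds and use (2). Since $f(W)\le F_u(A_t)$,
$$\mathrm{OPT}_r\le(1+\epsilon+2\eta Kd)\,\mathrm{ALG}+\frac{K\log L}\eta=(1+2\epsilon)\,\mathrm{ALG}+\frac{2K^2d\log L}\epsilon.$$
Rearranging completes the proof. ∎

*Proof of Theorem 2.* Let $A$ attain $\mathrm{OPT}_r$ and take $\tilde A$ from Lemma 2(i). Let $X^*\in\mathcal X$ be the indicator matrix of the first $n$ positions of $\tilde A$. Fix a round and a user, condition on the past, and set
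$$i=m-1-r_1,\qquad W=\bar A_{\le m-1},\qquad g_u(k,a)=\mathbb 1\{k\le i\}\nabla_af(W).$$
Since $G$ pads $\emptyset$, we have $\alpha(G)\ge\bar\alpha$. Therefore $f(G)\ge(1-e^{-\nu\bar\alpha})/\nu\ge\bar\alpha/2$, with the limit understood at $\nu=0$. If $i\ge1$, then $G\subseteq W$, so
$$\bar\alpha\le2f(W).\tag{3}$$

*Linearisation.* Let $\xi=\epsilon\bar\alpha+(\alpha(x^i)-\alpha(S_i))_+$ if $i\ge1$, and $\xi=0$ otherwise. We claim that
$$f(A_{\le m-r})\le(1+\epsilon)f(W)+\langle g_u,X^*-X_t\rangle+4\xi.\tag{4}$$

If $i\le0$, both the left side and $g_u$ vanish.

If $i>r_1$, then (4) is Lemma 3 with $x=x^i$, $S=S_i$, $S^*=A_{\le i-r_1}$ and $W^*=\tilde A_{\le i}$.

If $1\le i\le r_1$, the left side vanishes and $\langle g_u,X^*\rangle\ge0$. From $\alpha(x^i)\le\alpha(W)+\xi$ we get
$$\sum_{a\notin W}x^i_a\alpha(a)\le\sum_{a\in W}(1-x^i_a)\alpha(a)+\xi.$$
Multiply by $P(W)$ and add $\sum_{a\in W}x_a^i\nabla_af(W)$ to both sides. This gives $\langle g_u,X_t\rangle\le\sum_{a\in W}\nabla_af(W)+\xi\le f(W)+\xi$, which proves (4).

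Lemma 2(ii) and (3) give $\mathbb E\xi\le6\epsilon\,\mathbb Ef(W)$. Hence
$$f(A_{\le m-r})\le(1+25\epsilon)\,\mathbb EF_u(\bar A)+\mathbb E\langle g_u,X^*-X_t\rangle.\tag{5}$$

*Estimation.* Condition also on $\bar A$. The inserted position is among the first $m$ exactly when $k\le i$. In that case, the first $m$ positions of $A^+_{kb}$ and $A^-_{kb}$ hold $W\cup\{b\}$ and $W\setminus\{b\}$ respectively. Otherwise the first $m$ positions of the two lists agree. Thus
$$F_u(A^+_{kb})-F_u(A^-_{kb})=g_u(k,b).$$
Outside $\bar A_{\le K-1}$, the map $a\mapsto g_u(k,a)$ is linear in the features. So $g_u(k,a)=\sum_bc_{ab}g_u(k,b)$ for every item $a$, and $\hat g_t$ has mean $\int g_u\,d\rho_t$.

Next, $F_u(A^\sigma_{kb})\le3F_u(\bar A)$. If $k>i$, this holds because the first $m$ positions contain a subset of $\bar A_{\le m}$. If $k\le i$, the reward is at most $f(W)+\bar\alpha$, and (3) applies.

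The estimator has at most one non-zero row, with entries bounded in absolute value by $8K^2Y_t/\epsilon$. In particular, $\eta\|\hat g_t\|_\infty\le1$. Since $Y_t^2\le KY_t$ and exploration has probability $\epsilon$,
$$\eta\,\mathbb E\sum_{k,a}X_{t,ka}\,\hat g_t(k,a)^2\le\eta\,\frac{192K^5}{\epsilon}\int F_u(\bar A)\,d\rho_t=\epsilon\int F_u(\bar A)\,d\rho_t.$$

*Conclusion.* Let $M=\mathbb E\sum_t\int F_u(\bar A_t)\,d\rho_t$. Combining (5) with (2) gives
$$\mathrm{OPT}_r\le(1+26\epsilon)M+192K^6\log L/\epsilon^2.$$
The theorem follows because $\mathrm{ALG}\ge(1-\epsilon)M$. ∎

## 5 Discussion

**Assumptions** Each of our users satisfies the three examination assumptions of Li et al. (2019). Their model allows more general examination functions, while ours allows different and changing tastes, so neither contains the other.

Our guarantees concern lists that are long compared with $d$. The constants are large and have not been optimised. Theorem 2 promises nothing for users who read fewer than $r$ positions, and it uses blank positions during exploration. Theorem 1 needs no blanks.

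**Greedy selection** Take $K$ copies each of $(10,0)/K$ and $(5,1)/K$, and two equally likely cascade users with tastes $e_1$ and $e_2$. Let $P_1$ and $P_2$ be their probabilities of no click so far. Greedy selection takes the first kind of item while $5P_1>P_2$, and the second kind from then on.

As $K\to\infty$, the switch occurs after a fraction $s=\log(5)/10$ of the list. The reward tends to
$$1-\tfrac12\big(\tfrac15e^{-5(1-s)}+e^{-(1-s)}\big)<0.79.$$
Showing only the second kind earns $1-\frac12(e^{-5}+e^{-1})>0.81$ in the limit. So greedy selection has a constant relative loss here, whereas that of PadRank is $O(\log K/K)$.

**Lower bounds** The following theorem is proved in Appendix C.

**Theorem 3.** For every integer $p\ge1$ there are $c_p>0$ and $d_p$ with the following property. For all $K\ge d\ge d_p$ there is a catalogue of at most $2K$ items in $\mathbb R^d$ such that, for every learner and every $T\le Kd^p$, some fixed population of cascade users has
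$$\mathrm{ALG}\le\mathrm{OPT}-c_p\frac dK\,T.$$

Since $\mathrm{OPT}\le T$, any guarantee with ratio $1-c_pd/(2K)$ needs an additive term of at least $c_pd^{p+1}/2$. Suppose $d\to\infty$ with $d\le K\le\mathrm{poly}(d)$. Then no ratio $1-o(d/K)$ is possible with a polynomial additive term, so the relative loss in Theorem 1 is optimal up to the factor $\log(2K/d)$. In this regime, a ratio tending to one is attainable with a polynomial additive term if and only if $K/d\to\infty$.

**Open questions** We do not know whether the factor $\log(2K/d)$ is necessary. The logarithms and the additive term in Theorem 2 can probably be much reduced. It would also be useful to handle item-dependent satisfaction and tastes that are only approximately linear.

## A Proof of Lemma 3

The hypotheses do not involve $\nu$, so by continuity we may assume $\nu>0$. Put
$$\beta=\nu\alpha,\qquad\zeta=\nu\xi,\qquad s=\beta(W),\qquad g_a=\beta(a)P(W\setminus\{a\}).$$
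After multiplication by $\nu$, the claim reads
$$1-P(S^*)\le(1+\epsilon)(1-P(W))+\langle g,\mathbb 1_{W^*}-x\rangle+4\zeta.\tag{6}$$

*Case 1: $s\ge j/2$.* Here the user is almost surely satisfied by $W$. We have $P(W)\le e^{-s}$ and $P(W\setminus\{a\})\le e^{1-s}\le1$. Since $\beta(x)\le s+\zeta$, it follows that $\langle g,x\rangle\le se^{1-s}+\zeta$. The right side of (6) is therefore at least $1+\epsilon-(2+es)e^{-s}$. This is at least one, because
$$(2+es)e^{-s}\le3e^{-s/2}\le3e^{-j/4}\le\epsilon.$$

*Case 2: $s<j/2$.* Every $a\notin G$ has $\beta(a)\le\beta(G)/j<1/2$. Let $\mu$ and $\mu^*$ be the largest values of $\beta$ outside $W$ and outside $W^*$, taken to be zero if there is no such item. Then $\mu,\mu^*<1/2$, and the padding hypotheses give
$$j\mu\le\beta(W\setminus S)+\zeta,\qquad j\mu^*\le\beta(W^*\setminus S^*)+\zeta.\tag{7}$$

We first use the padding of $S^*$. Every item has $g_a\ge P(W)\beta(a)$. For $a\notin W^*$, we also have
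$$g_a\le\frac{P(W)\beta(a)}{1-\mu^*}\le(1+2\mu^*)P(W)\beta(a).$$
The vector $\mathbb 1_{W^*}-x$ is non-negative on $W^*$ and non-positive elsewhere. Hence
$$\langle g,\mathbb 1_{W^*}-x\rangle\ge P(W)\big[\beta(W^*)-(1+2\mu^*)\beta(x)\big].$$
Since $\beta(S)\le s<j/2$, we have $(1+2\mu^*)\beta(x)\le\beta(S)+j\mu^*+2\zeta$. By (7),
$$\langle g,\mathbb 1_{W^*}-x\rangle\ge P(W)\big[\beta(S^*)-\beta(S)\big]-3\zeta.$$
To obtain (6), it now suffices to prove
$$P(W)\big(1+\beta(S)-\beta(S^*)-\zeta\big)\le P(S^*).\tag{8}$$

If $\beta(S^*)>j$, the left side is non-positive, since $1+\beta(S)\le j$.

Otherwise we use the padding of $S$. Define
$$\phi(R)=P(R)e^{\beta(R)}=\prod_{a\in R}(1-\beta(a))e^{\beta(a)}.$$
Each factor lies in $[0,1]$, and is at least $e^{-\beta(a)^2}$ when $\beta(a)\le1/2$. Therefore
$$\phi(S^*)\ge\phi(W)\,\phi(S^*\setminus W)\ge\phi(W)e^{-\mu\beta(S^*)}\ge\phi(W)e^{-j\mu}\ge P(W)e^{\beta(S)-\zeta},$$
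where the last step is (7). Thus $P(S^*)\ge P(W)e^{\beta(S)-\beta(S^*)-\zeta}$, and (8) follows from $e^z\ge1+z$. ∎

## B Proofs of Technical Lemmas

*Proof of Lemma 1.* The cases $r=0$ and $r\ge K$ are trivial. Otherwise, build a random ranking $A'$ by reservoir sampling (Vitter, 1985).

Start with the pool $A_{\le r}$. For $m=r+1,\dots,K$, append $A(m)$ to $A'$ with probability $1-r/m$. With the remaining probability, append a uniformly chosen pool item and replace it in the pool by $A(m)$. At the end, append the pool.

By induction, after step $m$ each item of $A_{\le m}$ is in the pool with probability $r/m$, and the other items form $A'_{\le m-r}$. Deleting items can only increase the examination probabilities of those that remain. Hence $f_u(R)\ge\sum_{k:A(k)\in R}v_u(A,k)$ for every $R\subseteq A_{\le m}$. It follows that
$$\mathbb Ef_u(A'_{\le m-r})\ge(1-r/m)_+F_u(A)$$
for all users at once. Integrate over users, sum over rounds, and bound the average over $A'$ by the maximum. ∎

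We turn to Lemma 2, for which we may assume $d\le K$. Set
$$\Lambda=\log(2K/\epsilon),\qquad q=\lceil2\log_2(K/\epsilon)\rceil,\qquad\delta=\epsilon/(2q).$$
A *chain* is a sequence $S_1\subseteq\dots\subseteq S_n$ of item sets, where $n\le K$. Its *excess* is $\max_i(|S_i|-i)$.

The first step finds one small set that pads every member of a chain. It adapts volumetric spanners (Hazan and Karnin, 2016), using the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011).

**Lemma 4.** Given a chain and $\kappa\ge1$, one can compute in polynomial time a set $B$ of size $O(d\kappa^2\log(2d\kappa/\delta))$ and matrices $V_1\succeq\dots\succeq V_n\succ0$ such that, for every $i$ and every user,
$$\|a\|_{V_i^{-1}}\le1/\kappa\quad\text{for all }a\notin S_i\cup B,\qquad\|\theta\|_{V_i}\le\alpha(B\setminus S_i)+\delta\bar\alpha.$$

*Proof.* Let $D$ be a barycentric spanner of $\mathcal L$ and put $V^0=\frac{\delta^2}d\sum_{b\in D}bb^\top$. Then $\|\theta\|_{V^0}\le\delta\bar\alpha$, and every item has $\|a\|^2_{(V^0)^{-1}}\le4d^2/\delta^2$.

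Start from $V=V^0$ and $B=\emptyset$, and process $i=n,\dots,1$. While some $a\notin S_i\cup B$ has $\|a\|_{V^{-1}}>1/\kappa$, add $a$ to $B$ and $aa^\top$ to $V$. Then set $V_i=V$.

The first inequality holds by construction. All items added up to the end of stage $i$ lie outside $S_i$, because the sets are nested. The second inequality follows, since the Euclidean norm of a non-negative vector is at most its sum.

Each addition multiplies $\det V$ by at least $1+\kappa^{-2}$. Bounding the determinant by the trace gives
$$(1+\kappa^{-2})^{|B|}\le\frac{\det V}{\det V^0}\le\Big(1+\frac{4d|B|}{\delta^2}\Big)^d,$$
which implies the size bound. ∎

The second step replaces two chains by one that is nearly as attractive as their average. Merging in pairs is an idea from swap rounding (Chekuri et al., 2010). We use the following result of Bansal et al. (2018). Given vectors $w_a$ of Euclidean norm at most one, the Gram–Schmidt walk samples signs $\sigma_a\in\{\pm1\}$ in polynomial time such that $\mathbb E\exp\langle z,\sum_a\sigma_aw_a\rangle\le e^{20\|z\|^2}$ for every $z$. Consequently, for $\lambda\ge0$,
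$$\mathbb P\Big(\big\langle z,\textstyle\sum_a\sigma_aw_a\big\rangle>\lambda\|z\|\Big)\le e^{-\lambda^2/80}.\tag{9}$$

**Lemma 5.** There is an integer $r_0=O(d\Lambda^4)$ with the following property. Given chains $S,S'$ of excess at most $E\le K$, one can sample in polynomial time a chain $S''$ of excess at most $E+r_0$ such that, for every $i$ and every user,
$$\mathbb E\Big(\tfrac12\alpha(S_i)+\tfrac12\alpha(S_i')-\alpha(S_i'')\Big)_+\le2\delta\bar\alpha.$$

*Proof.* Let $h=\lceil\log_2K\rceil+1$ and $\kappa=h\sqrt{320\log(4K^2/\delta)}$. Apply Lemma 4 to the chain $U_i=S_i\cap S_i'$. This gives matrices $V_i$ and a set $B$ of size $O(d\Lambda^4)$.

For $a\notin B$, the set $I_a=\{i:a\in S_i\triangle S_i'\}$ is an interval. Partition it into at most $2h$ dyadic intervals. For a dyadic interval $J\subseteq[n]$, write $V_J=V_{\max J}$.

Let $w_a$ have one block in $\mathbb R^{1+d}$ for each such $J$. The block is
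$$\frac1{2\sqrt h}\big(1,\ \kappa V_J^{-1/2}a\big)$$
if $J$ belongs to the partition of $I_a$, and zero otherwise. In the first case $a\notin U_{\max J}\cup B$, so Lemma 4 gives $\|w_a\|\le1$. Sample signs with the Gram–Schmidt walk and put
$$R_i=B\cup U_i\cup\{a\notin B:\ i\in I_a,\ \sigma_a=1\}.$$
This is a chain: an item outside $B$ enters at the earlier of its two entry times if $\sigma_a=1$, and at the later one otherwise.

Define
$$N_i=\sum_{a\notin B:\,i\in I_a}\sigma_a,\qquad Z_i=\sum_{a\notin B:\,i\in I_a}\sigma_a\alpha(a).$$
Comparing coefficients item by item gives
$$|R_i|\le\tfrac12(|S_i|+|S_i'|)+|B|+\tfrac12N_i,\tag{10}$$
$$\alpha(R_i)\ge\tfrac12\big(\alpha(S_i)+\alpha(S_i')\big)+\tfrac12\big(\alpha(B\setminus U_i)+Z_i\big).\tag{11}$$

Both $N_i$ and $Z_i$ have the form $\langle z,\sum_a\sigma_aw_a\rangle$, with $z$ supported on the at most $h$ dyadic intervals containing $i$.

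- For $N_i$, the blocks of $z$ are $2\sqrt h\,(1,0)$, so $\|z\|\le2h$.
- For $Z_i$, they are $2\sqrt h\,(0,V_J^{1/2}\theta/\kappa)$. Since $V_J\preceq V_i$, we get $\|z\|\le2h\omega/\kappa$, where $\omega=\alpha(B\setminus U_i)+\delta\bar\alpha$.

By (9) with $\lambda=\kappa/(2h)$, each of the events $\{N_i>\kappa\}$ and $\{Z_i<-\omega\}$ has probability at most $\delta/(4K^2)$.

Return $S''=R$ if $N_i\le\kappa$ for all $i$, and $S''=S$ otherwise. By (10), the excess is always at most $E+|B|+\kappa$.

Now fix $i$ and the user. Outside an event of probability at most $\delta/(2K)$, we have $S''=R$ and $Z_i\ge-\omega$. Then (11) bounds the deficit by $\delta\bar\alpha/2$. On the exceptional event, the deficit is at most $2K\bar\alpha$. Adding the two contributions proves the lemma. ∎

*Proof of Lemma 2.* Take any chain $S$ of excess at most $qr_0$ and apply Lemma 4 with $\kappa=j$. The resulting set $B$ has size $O(d\Lambda^3)$. By Cauchy–Schwarz, every $a\notin S_i\cup B$ satisfies
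$$j\alpha(a)\le\|\theta\|_{V_i}\le\alpha(B\setminus S_i)+\epsilon\bar\alpha.$$

Form a ranking by listing $G$, then $B$, then $S_1,S_2,\dots$, skipping repeats and filling any remaining positions arbitrarily. Let $r_1=O(d\Lambda^5)$ be an integer upper bound on $2jd+|B|+qr_0$ that is valid for all chains. The first $i+r_1$ positions contain $G\cup B\cup S_i$, so they pad $S_i$ with error $\epsilon\bar\alpha$. Applied to $S_i=A_{\le i}$, this proves (i).

For (ii), use the Birkhoff–von Neumann decomposition to draw $2^q$ independent lists of length $n$ with position marginals $X$. Their prefixes are chains of excess zero. For fixed $i$ and a fixed user, the average attractiveness of their $i$th prefixes has mean $\alpha(x^i)$. Its standard deviation is at most $K\bar\alpha\,2^{-q/2}\le\epsilon\bar\alpha$.

Merge these chains along a complete binary tree using Lemma 5. This takes $O(K^2/\epsilon^2)$ merges, and every excess stays at most $qr_0<K$.

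The deficit at a node, relative to the average of its leaves, is the average of the deficits at its children plus the deficit of its own merge. By induction, its expected positive part at the root is at most $2q\delta\bar\alpha=\epsilon\bar\alpha$. Adding the sampling error, the root chain satisfies $\mathbb E(\alpha(x^i)-\alpha(S_i))_+\le2\epsilon\bar\alpha$. Convert it to a ranking as above. ∎

## C Proof of Theorem 3

The construction hides a good set of items using planted parity constraints, as in Feldman et al. (2015). A second group of users makes every position costly.

**The instances** Let $q=2p+6$ and let $n$ be the largest even integer below $d$. The catalogue consists of the *special* items $e_1,\dots,e_n$ and $K$ copies of $e_{n+1}$. All users have $\nu=1$ and $m=K$, and click only on the first attractive item.

With probability $1-w$, the taste is $e_{n+1}/K$. With probability $w$, a tuple $I\in[n]^q$ is drawn and the taste is the indicator vector of the set of its entries.

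In the null population, $I$ is uniform. For each $z\in\{\pm1\}^n$ with $\sum_iz_i=0$, population $z$ gives $I$ the density $1-\psi_z(I)/2$ relative to uniform, where $\psi_z(I)=\prod_{l=1}^qz_{I_l}$. This is a density because $z$ is balanced.

Write $F_0$ and $F_z$ for the expected rewards. Let $\mathbb E_I$ and $\mathbb E_z$ denote uniform averages over tuples and over balanced sign vectors.

A ranking with $s$ special items has null reward at most
$$\Phi(s)=w\big(1-(1-s/n)^q\big)+(1-w)\big(1-(1-1/K)^{K-s}\big),$$
with equality if it has no blanks. The function $\Phi$ is concave on $[0,n]$. Choose $w$ so that $\Phi'(n/2)=0$, which means
$$\frac w{1-w}=\frac{2^{q-1}n\lambda}q,\qquad\lambda=-\log(1-1/K)\,(1-1/K)^{K-n/2}\in\Big[\frac1{eK},\frac2K\Big].$$
Then $n/(4K)\le w\le2^qn/K$, and $F_0(A)\le\Phi(n/2)$ for all $A$.

Next,
$$\Delta_z(A):=F_z(A)-F_0(A)=\frac w2\,\mathbb E_I\big[\psi_z(I)\,\mathbb 1\{A\text{ contains no item of }I\}\big].$$
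Consider the ranking that shows the special items with $z_i=-1$ and fills the other positions with copies of $e_{n+1}$. Every tuple it misses has $\psi_z(I)=1$. So, under population $z$,
$$\mathrm{OPT}/T\ge\Phi(n/2)+w2^{-q-1}.\tag{12}$$

**Correlations** We have $\mathbb E_I[\psi_z\psi_{z'}]=(\langle z,z'\rangle/n)^q$. The largest eigenvalue of a Gram matrix is at most its largest absolute row sum. Therefore every function $h$ of $I$ satisfies
$$\mathbb E_z\big(\mathbb E_I[h\psi_z]\big)^2\le\gamma\,\mathbb E_I[h^2],\qquad\gamma:=\max_z\mathbb E_{z'}\big|\langle z,z'\rangle/n\big|^q\le C_qn^{-q/2}.\tag{13}$$
The last bound follows from Hoeffding's inequality for sampling without replacement. In particular, $\mathbb E_z|\Delta_z(A)|\le w\sqrt\gamma/2$ for every $A$.

**Information** Fix a ranking. The observation $o$ is the position of the click, or the absence of a click. Let $p_0$ and $p_z$ be its laws, and let $h_o(I)$ indicate that tuple $I$ produces $o$. At most $n+1$ of the functions $h_o$ are non-zero. Moreover,
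$$p_z(o)-p_0(o)=-\frac w2\,\mathbb E_I[h_o\psi_z],\qquad p_z(o)\ge\frac w2\,\mathbb E_I[h_o].$$
Bounding relative entropy by the $\chi^2$ divergence and using (13),
$$\mathbb E_z\,\mathrm{KL}(p_0\|p_z)\le\frac{w(n+1)\gamma}2\le wn\gamma.$$

Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the whole interaction. Under $\mathbb P_0$, the rankings do not depend on $z$. The chain rule therefore gives $\mathbb E_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le Twn\gamma$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{Twn\gamma}$.

The statistic $\frac1T\sum_t\Delta_z(A_t)$ lies in $[-w/2,w/2]$. Changing measure from $\mathbb P_z$ to $\mathbb P_0$ yields
$$\mathbb E_z[\mathrm{ALG}]/T\le\Phi(n/2)+\frac w2\sqrt\gamma+w\sqrt{Twn\gamma}.$$
For $T\le Kd^p$, we have $Twn\gamma\le2^qC_qd^pn^{-p-1}$, which tends to zero as $d\to\infty$, uniformly in $K$. So for $d\ge d_p$, the right side is at most $\Phi(n/2)+w2^{-q-2}$.

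Comparing with (12), some population $z$ satisfies
$$\mathrm{OPT}-\mathrm{ALG}\ge w2^{-q-2}\,T\ge2^{-q-5}\,\frac dK\,T.\qquad∎$$
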